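# The Worst Case Complexity of Truncated Newton Methods with the Classical Trust Region Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many iterations the trust region Newton method with Steihaug–Toint conjugate gradient steps can need to reach $\|g\|\le\varepsilon$. The method has the usual residual test, the usual radius rule and no regularization. Poor steps may be rejected or damped. We assume exact arithmetic, $n\ge6$ variables, and a function that is bounded below and has a bounded, Lipschitz continuous Hessian.

With a constant forcing term the worst case has order $\min\{n^{3/4}\varepsilon^{-3/2},\varepsilon^{-12/7}\}\log(1/\varepsilon)$. This is below the order $\varepsilon^{-2}$ that is sharp for exact inner solves. With forcing terms $\min\{\nu,\|g\|^\theta\}$, $\theta>0$, the order is $\min\{\varepsilon^{-2},n^{3/4}\varepsilon^{-3(1+\theta)/2},\varepsilon^{-12(1+\theta)/7}\}$. The best order that any forcing terms can give is $\min\{n^{3/4}\varepsilon^{-3/2},\varepsilon^{-12/7}\}$. We attain it with a rule that is Q-quadratically convergent at nondegenerate minimizers. For $0\le\theta\le1/2$, the worst case number of Hessian-vector products over all dimensions has order $\varepsilon^{-2(1+\theta)}$.

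## 1. Introduction

We want to minimize a function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ and Hessian $H$. Starting from $x_0$, we ask how much work is needed to find an iterate with

$$\|g(x_k)\|\le\varepsilon. \tag{1.1}$$

Norms are Euclidean. For positive constants $F$, $M$ and $L$ we assume: (Standard hypothesis)

A1. $f(x_0)-\inf f\le F$;

A2. $f$ is twice continuously differentiable and $\|H(x)\|\le M$ for all $x$;

A3. $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x$ and $y$.

Write $g_k=g(x_k)$ and, unless otherwise stated, $B_k=H(x_k)$. A truncated Newton method [6,7] applies conjugate gradients to $B_kp=-g_k$ and stops once

$$\|B_kp+g_k\|\le\nu_k\|g_k\|,\qquad 0\le\nu_k<1. \tag{1.2}$$

The customary forcing terms are

$$\nu_k=\min\{\nu,\|g_k\|^\theta\},\qquad 0<\nu<1,\quad\theta\ge0. \tag{1.3}$$

They give local linear convergence for $\theta=0$ and local order $1+\theta$ for $0<\theta\le1$ [6].

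Steihaug [17] studied how the inner accuracy and the damping of the step should be balanced, and proved global convergence together with local rates. We take up the quantitative form of his question: how does the global cost depend on the forcing terms?

Some means of lengthening steps is needed first. Where $B_k=0$, the method of [17] moves by at most $\|g_k\|$, so a linear slope of size $2\varepsilon$ already costs it order $\varepsilon^{-2}$ iterations. We use the classical remedy, the radius of Steihaug [18] and Toint [19]. The framework is as follows.

> Given $x_0$, $0<\Delta_0\le\hat\Delta\le\infty$ with $\Delta_0$ finite, and $0\le\eta<1/4$;
>
> FOR $k=0$ STEP 1 UNTIL Convergence DO
>
> 1. Compute $p_k$, $\|p_k\|\le\Delta_k$, by the inner iterations of Section 2.
> 2. Let $\pi_k=-g_k^Tp_k-\frac12p_k^TB_kp_k$ and $\rho_k=(f(x_k)-f(x_k+p_k))/\pi_k$.
> 3. If $\rho_k>\eta$, let $\lambda_k=1$. Otherwise take any $\lambda_k\in[0,1]$ with $f(x_k+\lambda_kp_k)\le f(x_k)$.
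> 4. Let $x_{k+1}=x_k+\lambda_kp_k$.
> 5. Let $\Delta_{k+1}=\Delta_k/4$ if $\rho_k<1/4$; let $\Delta_{k+1}=\min\{2\Delta_k,\hat\Delta\}$ if $\rho_k>3/4$ and $\|p_k\|=\Delta_k$; otherwise let $\Delta_{k+1}=\Delta_k$.

Taking $\lambda_k=0$ for poor steps gives Algorithm 4.1 of Nocedal and Wright [13]. One may instead backtrack along a poor step, as in Nocedal and Yuan [14]. By (2.2) below, Armijo backtracking from $\lambda=1$ with a constant $\alpha<1/8$ fits the framework with $\eta=2\alpha$.

The known bound for methods of this kind is $O(\varepsilon^{-2})$ iterations [8]. Cartis, Gould and Toint [3] showed that this exponent is sharp for exact Newton steps. Cubic regularization needs only $O(\varepsilon^{-3/2})$ iterations [12], which is optimal when the dimension is unrestricted [2].

The order $\varepsilon^{-3/2}$, sometimes with a logarithm, has since been reached by changing the Newton method. The papers [5,9,16] alter the acceptance or radius rule and solve the subproblem accurately. The papers [4,15,20] shift the Hessian and add tests to the conjugate gradient loop. Liu and Roosta [11] use MINRES with a different stopping test, under further assumptions. To our knowledge, no bound better than $O(\varepsilon^{-2})$ has been published for the unchanged method under A1–A3.

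We prove the following orders for $n\ge6$. Each entry is both an upper and a lower bound. Section 5 gives the joint dependence of the iteration counts on $n$ and $\varepsilon$.

| Forcing terms | Iterations, fixed $n$ | Iterations, all $n$ | Products, all $n$ |
|---|---|---|---|
| constant | $\varepsilon^{-3/2}\log(1/\varepsilon)$ | $\varepsilon^{-12/7}\log(1/\varepsilon)$ | $\varepsilon^{-2}$ |
| (1.3), $\theta>0$ | $\varepsilon^{-\min\{2,\,3(1+\theta)/2\}}$ | $\varepsilon^{-\min\{2,\,12(1+\theta)/7\}}$ | $\varepsilon^{-2(1+\theta)}$ if $\theta\le\frac12$ |
| best rule for each column | $\varepsilon^{-3/2}$ | $\varepsilon^{-12/7}$ | $\varepsilon^{-2}$ |

Thus solving the linear systems less accurately lowers the worst case number of *outer* iterations. In fixed dimension, the global exponent for (1.3) is $3/2$ times the local order, until it reaches 2. The common choice $\theta=1/2$ can need order $\varepsilon^{-3}$ products.

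The reason for the gain is that a residual which fails the test (1.2) carries information. As long as the residuals stay large, the step makes a definite angle with the level surface, however ill conditioned $B_k$ is. Many inner iterations can spoil this angle, but each of them reduces the model. The balance of these two effects gives the exponent $12/7$.

Section 2 proves these facts about the inner iterations. Section 3 derives the upper bounds, and Section 4 constructs functions that attain them. Section 5 combines the results and discusses Hessian approximations. One construction is deferred to the Appendix.

Throughout, "$\varepsilon$ small" means below a threshold that may depend on $F,M,L$ and the parameters of the method, but not on $n$ or $f$.

## 2. Inner Iterations

We drop the outer index from $B$, $g$, $\Delta$, $p$ and $\pi$.

> **Conjugate Gradient Inner Iterations** [18,19]:
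>
> $p^0=0$, $r^0=d^0=-g\ne0$.
>
> FOR $i=0$ STEP 1 UNTIL Termination DO
>
> 1. If $(d^i)^TBd^i>0$, let $\alpha_i=\|r^i\|^2/(d^i)^TBd^i$.
> 2. If $(d^i)^TBd^i\le0$ or $\|p^i+\alpha_id^i\|\ge\Delta$, return the *boundary step* $p=p^i+td^i$ with $t>0$ and $\|p\|=\Delta$.
> 3. Let $p^{i+1}=p^i+\alpha_id^i$ and $r^{i+1}=r^i-\alpha_iBd^i$.
> 4. If $\|r^{i+1}\|\le\nu_k\|g\|$, return the *interior step* $p=p^{i+1}$.
> 5. Let $d^{i+1}=r^{i+1}+\beta_id^i$, where $\beta_i=\|r^{i+1}\|^2/\|r^i\|^2$.

Let $m$ be the number of products $Bd^i$ that are formed. We use the relations of Hestenes and Stiefel [10]. The residuals $r^0,\dots,r^{m-1}$ are nonzero and mutually orthogonal, so $m\le n$. The directions $d^0,\dots,d^{m-1}$ are $B$-conjugate, and

$$d^i=\|r^i\|^2\sum_{l\le i}\frac{r^l}{\|r^l\|^2},\qquad -g^Td^i=\|r^i\|^2,\qquad \|d^i\|=\|r^i\|^2\Big(\sum_{l\le i}\|r^l\|^{-2}\Big)^{1/2}. \tag{2.1}$$

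These relations need positive curvature only along the directions before the last.

The next lemma takes the place of [17, Lemma 2.1]. The residual tolerance does the work that a lower bound on the Rayleigh quotients does there.

**Lemma 2.1:** Let $B$ be symmetric with $\|B\|\le M$. Then

$$p^TBp\le-g^Tp\le2\pi, \tag{2.2}$$

$$2\pi\ge\min\{\|g\|\,\|p\|,\ \|g\|^2/M\}, \tag{2.3}$$

and $2\pi\ge\|g\|^2/M$ for an interior step. If $0<\tau\le\nu_k\|g\|$, then also

$$2\pi\ge\tau\|p\|/\sqrt m,\qquad 2\pi\ge(m-1)\tau^2/M, \tag{2.4}$$

$$2\pi\ge\min\{\tau\|p\|/\sqrt{2N},\ N\tau^2/M\}\quad\text{for every real }N\ge1, \tag{2.5}$$

$$m\le2+2(M\|p\|/\tau)^{2/3}. \tag{2.6}$$

**Proof:** Write $p=\sum_{i<m}t_id^i$, where $t_i>0$ and $t_i=\alpha_i$ except possibly for the last term of a boundary step. In every case $t_i(d^i)^TBd^i\le\|r^i\|^2$. Put $u_i=t_i\|r^i\|^2$. By (2.1) and conjugacy, $-g^Tp=\sum u_i$ and $p^TBp\le\sum u_i$. This gives (2.2).

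For $i\ge1$ we have $r^i=d^i-\beta_{i-1}d^{i-1}$. Hence $(d^i)^TBd^i\le(r^i)^TBr^i\le M\|r^i\|^2$, and this also holds for $i=0$. Therefore

$$u_i\ge\|r^i\|^2/M\quad\text{whenever }t_i=\alpha_i. \tag{2.7}$$

If $m\ge2$ or the step is interior, then $2\pi\ge u_0\ge\|g\|^2/M$. If $m=1$, then $-g^Tp=\|g\|\,\|p\|$. This proves (2.3) and the assertion after it.

No residual $r^i$ with $i<m$ satisfies the test, so $\|r^i\|>\tau$. By (2.1), $\|d^i\|\le\|r^i\|^2\sqrt m/\tau$, and so $\|p\|\le(\sqrt m/\tau)\sum u_i$. This is the first part of (2.4). The second follows from (2.7). To get (2.5), use the first part if $m\le2N$ and the second if $m>2N$.

Finally, let $a_l=u_l+\dots+u_{m-1}$. By (2.1), $\|p\|^2=\sum_la_l^2/\|r^l\|^2$. Let $i=\lfloor(m-1)/2\rfloor$. We may assume $i\ge1$. Then

$$\sum_{l<i}\frac{u_l}{a_l^2}\le\sum_{l<i}\Big(\frac1{a_{l+1}}-\frac1{a_l}\Big)\le\frac1{a_i}.$$

From (2.7) and the Cauchy–Schwarz inequality,

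$$\|p\|^2\ge\frac1M\sum_{l<i}\frac{a_l^2}{u_l}\ge\frac{i^2a_i}M\ge\frac{i^3\tau^2}{M^2}.$$

Since $m\le2i+2$, we have (2.6). Q.E.D.

## 3. The Outer Iterations

Let $K$ be the first index satisfying (1.1), and let $P$ be the number of products in the iterations $k<K$. The counts below apply to every finite initial part of these iterations, so they also show that $K$ is finite. Fix $0<\nu<1$ and put $\kappa=(1+\nu)/2$. For later use, the two lemmas allow $B_k\ne H(x_k)$.

**Lemma 3.1:** Let $f$ satisfy the standard hypothesis. Let $0<h\le4\hat\Delta$ and $\|B_k-H(x_k)\|\le Lh$. Suppose that

$$3Lh^2\le(1-\nu)\varepsilon\qquad\text{and}\qquad\pi_k\ge3Lh^2\min\{\|p_k\|,h\}, \tag{3.1}$$

where the second inequality holds for all $k<K$ outside a set of $E$ *exceptional* iterations. Call a nonexceptional iteration *quiet* if its step is interior and $\|p_k\|\le h/8$. Then at most

$$\frac{16F}{Lh^3}+\Big|\log_2\frac{4\Delta_0}h\Big|+4E \tag{3.2}$$

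of the iterations $k<K$ are not quiet. A quiet iteration has $\rho_k>3/4$ and

$$\|g_{k+1}\|\le\nu_k\|g_k\|+(1-\nu)\varepsilon/2. \tag{3.3}$$

**Proof:** Consider a nonexceptional iteration with $\|p_k\|\le h$. The actual and predicted reductions differ by at most

$$\tfrac16L\|p_k\|^3+\tfrac12Lh\|p_k\|^2\le\tfrac23Lh^2\|p_k\|\le\tfrac29\pi_k.$$

So $\rho_k>3/4$ and $\lambda_k=1$. Also $\|g_{k+1}-g_k-B_kp_k\|\le\frac32Lh^2$, which gives (3.3) for an interior step.

The iterations that are neither exceptional nor quiet fall into three classes. Let their sizes be $N_1,N_2,N_3$.

In the first class, $\|p_k\|>h/8$ and $\rho_k\ge1/4$. Each member reduces $f$ by at least $3Lh^3/32$. Since $f$ never increases, $N_1\le32F/(3Lh^3)$.

In the second class, $\rho_k<1/4$, and hence $\Delta_k\ge\|p_k\|>h$. Each member lowers $\Phi_k=\max\{0,\log_2(4\Delta_k/h)\}$ by 2. This quantity can rise only in the first class or at an exceptional iteration, and then by at most 1. Hence $2N_2\le\Phi_0+N_1+E$.

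In the third class, $\|p_k\|=\Delta_k\le h/8$. Each member doubles the radius and lowers $\Psi_k=\max\{0,\log_2(h/(4\Delta_k))\}$ by 1. This quantity can rise only at an exceptional iteration, and then by at most 2. Hence $N_3\le\Psi_0+2E$.

Adding $N_1+N_2+N_3+E$ gives (3.2). Q.E.D.

We now choose $h$. For $0<\tau\le\varepsilon\le M^2/L$ define

$$T(n,\varepsilon,\tau)=F\min\big\{M\varepsilon^{-2},\ L^{1/2}n^{3/4}\tau^{-3/2},\ M^{3/7}L^{2/7}\tau^{-12/7}\big\}. \tag{3.4}$$

Then $FL^{1/2}\varepsilon^{-3/2}\le T\le FM\varepsilon^{-2}$.

**Lemma 3.2:** Let $0<\tau\le\varepsilon\le M^2/L$ and $\|B_k\|\le M$. There is $c>0$, depending only on $\nu$, such that (3.1) holds with

$$h=c\Big(\frac F{L\,T(n,\varepsilon,\tau)}\Big)^{1/3}$$

at every iteration $k<K$ with $\nu_k\|g_k\|\ge\tau$.

**Proof:** Put $N=(M^2/(L\tau))^{2/7}\ge1$. By (2.3), (2.4) and (2.5), we have $2\pi_k\ge\min\{\sigma\|p_k\|,\omega\}$ for each of the pairs

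$$(\sigma,\omega)=(\varepsilon,\ \varepsilon^2/M),\qquad(\tau/\sqrt n,\ \infty),\qquad(\tau/\sqrt{2N},\ N\tau^2/M).$$

In each pair $\sigma\le\varepsilon$. So (3.1) holds if $6Lh^2\le(1-\nu)\sigma$ and $6Lh^3\le\omega$ for one of the pairs. For suitable $c$, this is true when $Lh^3\le c^3\min\{\sigma^{3/2}L^{-1/2},\omega\}$. For the three pairs, this minimum is the reciprocal of the corresponding term in (3.4), apart from a factor $2^{-3/4}$ in the third. Q.E.D.

This $h$ lies between constant multiples of $\varepsilon^{2/3}$ and $\varepsilon^{1/2}$, for all $n$ and $\tau$. So for small $\varepsilon$ we have $h\le4\hat\Delta$, and (3.2) is at most $CT+4E$ with $C$ depending only on $\nu$.

**Theorem 3.3:** Let $f$ satisfy the standard hypothesis, let the forcing terms be (1.3), and put $\tau=\nu\varepsilon^{1+\theta}$. There is $C$, depending only on $\nu$ and $\theta$, such that for small $\varepsilon$

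$$K\le C\,T(n,\varepsilon,\tau)\quad\text{if }\theta>0,\qquad K\le C\,T(n,\varepsilon,\tau)\log(1/\varepsilon)\quad\text{if }\theta=0.$$

In both cases $P\le CFM\tau^{-2}$.

**Proof:** For $k<K$ we have $\nu_k\|g_k\|\ge\tau$. The lemmas apply with $E=0$, so it remains to count quiet iterations.

By Lemma 2.1, a quiet iteration with $\|g_k\|>\sqrt\varepsilon$ reduces $f$ by at least $3\varepsilon/(8M)$. There are at most $3FM/\varepsilon\le T$ of these.

Now let $k<K-1$ be quiet with $\|g_k\|\le\sqrt\varepsilon$. By (3.3), $\|g_{k+1}\|\le\kappa\|g_k\|$. If $\theta>0$, then (3.3) and $\varepsilon<\|g_{k+1}\|$ also give

$$\|g_{k+1}\|\le2\varepsilon^{\theta/2}\|g_k\|\le\varepsilon^{\theta/4}\|g_k\|.$$

A string of consecutive such iterations starts with $\|g\|\le\sqrt\varepsilon$ and ends with $\|g\|>\varepsilon$. Its length is therefore at most $2/\theta$ if $\theta>0$, and at most $\log(1/\varepsilon)/\log(1/\kappa)$ if $\theta=0$. Maximal strings are separated by iterations already counted. This proves the bounds on $K$.

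Let iteration $k$ use $m_k$ products. If $\rho_k\ge1/4$, then (2.4) gives

$$m_k\le1+8M\tau^{-2}\big(f(x_k)-f(x_{k+1})\big).$$

These iterations use at most $K+8FM\tau^{-2}$ products.

For the other iterations put $V_k=(M\Delta_k/\tau)^{2/3}$, so that $m_k\le2+2V_k$ by (2.6). If $\rho_k<1/4$, then $V_{k+1}\le V_k/2$. If the radius grows, then $V_{k+1}\le2V_k$. Hence

$$\sum_{\rho_k<1/4}V_k\le2V_0+2\sum_{\Delta_{k+1}>\Delta_k}V_k.$$

In the last sum $\|p_k\|=\Delta_k$ and $\rho_k>3/4$. If $V_k\ge1$, then (2.5) with $N=V_k$ gives $2\pi_k\ge V_k\tau^2/(\sqrt2M)$. Thus each term of that sum is at most $1+4M\tau^{-2}(f(x_k)-f(x_{k+1}))$.

It follows that $P$ is at most an absolute multiple of $K+V_0+FM\tau^{-2}$. For small $\varepsilon$, both $K$ and $V_0$ are at most a constant times $FM\tau^{-2}$. Q.E.D.

The logarithm for $\theta=0$ arises because a boundary step may raise the gradient, which is then brought down slowly. It can be removed by measuring the tolerance against the record

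$$G_k=\min_{i\le k}\|g_i\|.$$

Zhou, Xu, Bao, Ding and Zhu [20] use this record and its rate of decrease in a similar way to choose a regularization parameter. We define the forcing terms by

$$\nu_k\|g_k\|=\begin{cases}\min\{\nu G_k,\ G_k^2\}&\text{if }k\ge1\text{ and }G_k\le\kappa G_{k-1},\\ \nu G_k&\text{otherwise.}\end{cases} \tag{3.5}$$

This rule involves none of $\varepsilon,F,M,L$.

**Theorem 3.4:** Let $f$ satisfy the standard hypothesis and let the forcing terms be (3.5). Then $K\le C\,T(n,\varepsilon,\nu\varepsilon)$ for small $\varepsilon$, where $C$ depends only on $\nu$. If the method runs indefinitely and converges to a minimizer $x^*$ with $H(x^*)$ positive definite, then the convergence is Q-quadratic.

**Proof:** Declare the iterations in the first case of (3.5) exceptional. A1 and A2 give $G_0\le\sqrt{2FM}$, so $E=O(\log(1/\varepsilon))$. All other iterations $k<K$ have $\nu_k\|g_k\|\ge\nu\varepsilon$, and the lemmas apply. For a quiet iteration, (3.3) gives $G_{k+1}\le\kappa G_k$. So it is either the last iteration or is followed by an exceptional one. Hence at most $E+1$ iterations are quiet, and the bound follows.

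For the second part, the eigenvalues of $B_k$ are at least some $\mu>0$ for large $k$. By (2.2), $\|p_k\|\le\|g_k\|/\mu\to0$ and $2\pi_k\ge\mu\|p_k\|^2$. Hence $\rho_k\to1$ and the radius eventually stops decreasing. All late steps are therefore interior and undamped, and

$$\|g_{k+1}\|\le\nu_k\|g_k\|+\frac L{2\mu^2}\|g_k\|^2\le\kappa\|g_k\|.$$

Since $0\ne g_k\to0$, we have $G_k=\|g_k\|$ for some such $k$, and then for all later $k$. From the next iteration on, the first case of (3.5) applies, so $\|g_{k+1}\|=O(\|g_k\|^2)$. Near $x^*$, $\|g(x)\|$ is comparable to $\|x-x^*\|$. Q.E.D.

## 4. Lower Bounds on the Rate of Convergence

As in [3], we first prescribe the iterates and then fit a function to them. The Hessian will be the same singular tridiagonal matrix at every iterate. The gradient will move back and forth between the first and last coordinates, while the iterates creep along the null vector.

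Tridiagonal matrices are standard in lower bounds. Carmon, Duchi, Hinder and Sidford [2] even obtain the expression $FM^{3/7}L^{2/7}\varepsilon^{-12/7}$ for the number of gradient evaluations of deterministic first order methods. Their bound does not count outer iterations of the present method, each of which may use $n$ products.

In this section coordinates are numbered $0,\dots,j$, where $j=n-1$, and $A^+$ is the pseudoinverse. Given a unit vector $z$ and a number $\sigma>0$, we call a boundary step a *sweep* if

$$z^Tp\ge\tfrac45\Delta\qquad\text{and}\qquad\pi\le2\sigma\Delta.$$

**Lemma 4.1:** Let $B=A$ be positive semidefinite with null space spanned by $z$. Suppose $r^0=-g$ generates a Krylov space of dimension $n$, and $z^Tr^0=\sigma$. Without the radius and the residual test, conjugate gradients then produces orthogonal residuals $r^0,\dots,r^j$, all with $z^Tr^i=\sigma$. Its iterates satisfy

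$$\|p^i\|\le U/\sigma,\qquad(p^i)^TAp^i\le U,\qquad\text{where }U=(r^0-r^j)^TA^+(r^0-r^j).$$

If $\Delta\ge10U/\sigma$ and no $r^i$ satisfies the residual test, then the inner iterations use $n$ products and return a sweep $p$ with $g+Ap=-r^j$.

**Proof:** Since $Az=0$, every residual has $z^Tr^i=\sigma$ and is nonzero. If $Ad^i=0$, then a nonzero polynomial in $A$ of degree at most $i+1$ annihilates $r^0$, so $i\ge j$. The first $j$ directions thus have positive curvature. The $n$ conjugate directions cannot all have positive curvature, so $d^j$ is a multiple of $z$. The multiple is positive by (2.1).

Expanding $z$ in the orthogonal residuals gives $\sum_l\|r^l\|^{-2}=\sigma^{-2}$. Hence $\|d^i\|\le\|r^i\|^2/\sigma$. Since $Ap^j=r^0-r^j$, we have

$$U=(p^j)^TAp^j=\sum_{i<j}\alpha_i\|r^i\|^2.$$

This gives the bounds on $p^i$.

Under the last hypotheses, the returned step is $p=p^j+tz$ with $\|p^j\|\le\Delta/10$ and $0.9\Delta\le t\le1.1\Delta$. Its predicted reduction is $U/2+\sigma t$. So it is a sweep. Q.E.D.

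Choose positive numbers $\gamma_0,\dots,\gamma_j$ and $u_0,\dots,u_{j-1}$ with $\gamma_0=\gamma_j=2\varepsilon$. Put $y^i=\gamma_ie_i$ and

$$A=\sum_{i<j}\frac{(y^i-y^{i+1})(y^i-y^{i+1})^T}{u_i},\qquad\sigma=\Big(\sum_i\gamma_i^{-2}\Big)^{-1/2},\qquad z=\sigma\sum_i\frac{e_i}{\gamma_i}. \tag{4.1}$$

The matrix $A$ is tridiagonal, irreducible and positive semidefinite, with null space spanned by $z$. If $r^0=y^0$, then $r^i$ is a multiple of $e_i$, and $z^Tr^i=\sigma$ forces $r^i=y^i$. If $r^0=y^j$, the same residuals appear in reverse order. The vectors $y^i-y^{i+1}$ are linearly independent and add up to $y^0-y^j$, so in both cases

$$U=\sum_iu_i.$$

The next lemma turns this cycle into a function. It allows small jumps in the gradient and some extra interior steps, which we need for the logarithm.

**Lemma 4.2:** There is an absolute constant $C_0$ with the following property. Let $A$ be given by (4.1), with $\|A\|\le M/2$. Suppose $\nu_k\|g_k\|<\min_i\gamma_i$ whenever $\|g_k\|=2\varepsilon$. Let $\Delta=4^{-I}\Delta_0$, for an integer $I\ge0$, satisfy

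$$\Delta\ge C_0\max\{U/\sigma,\ \sqrt{\sigma/L},\ \sigma/M\},\qquad C_0\sigma\Delta_0^2/\Delta\le F. \tag{4.2}$$

Suppose there are vectors $g^\sharp$ and $g^\flat$ for which the following hold with Hessian $A$, radius $\Delta$, and any forcing terms the rule may select.

(i) $\|g^\sharp+y^j\|\le\sigma$, $\|g^\sharp\|>\varepsilon$, and the step at gradient $g^\sharp$ is a sweep $p^\sharp$.

(ii) $\|g^\flat-g^\sharp-Ap^\sharp\|\le\sigma$.

(iii) On a quadratic, the method goes from gradient $g^\flat$ to gradient $-y^0$ in $q\ge0$ interior steps. Their total length is at most $\Delta/20$, and their total reduction is at most $\sigma\Delta$.

Then there are $f$ and $x_0$ satisfying the standard hypothesis on which the method repeats the following cycle at least $F/(36\sigma\Delta)$ times before (1.1) holds: the sweep $p^\sharp$, the $q$ interior steps, and the sweep from $-y^0$.

**Proof:** Below, $C$ denotes absolute constants that do not depend on $C_0$. Let

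$$Q(x)=\tfrac12x^TAx-\sigma z^Tx.$$

We have $\sigma z=\sum_iz_i^2y^i$. The conjugate gradient iterates started from $r^0=y^j$ satisfy $Ap^i=y^j-y^{j-i}$. So $X=-\sum_iz_{j-i}^2p^i$ has $\nabla Q(X)=-y^j$. By Lemma 4.1 and convexity, $\|X\|\le\Delta/10$ and $Q(X)\le\sigma\Delta$.

*The planned run.* It begins with $I$ sweeps on $Q$, with radii $\Delta_0,\Delta_0/4,\dots,4\Delta$. Their gradients alternate between $-y^0$ and $-y^j$. We choose $x_0$ and the first gradient so that these sweeps end at $X$.

At $X$ we prescribe the gradient $g^\sharp$, and at $X+p^\sharp$ the gradient $g^\flat$. The interior steps and the sweep from $-y^0$ then lead to a point $X+s$. Later cycles are translates of the first by multiples of $s$.

We prescribe the value $Q(X)$ at $X$. The other values are fixed by requiring $\rho_k=(\eta+1/4)/2$ in the first $I$ steps, $\rho_k=1/2$ in later sweeps, and $\rho_k=1$ in interior steps. With these values no step is damped, and the radius follows the plan.

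Let $\omega$ be the planned reduction in one cycle. By (i)–(iii),

$$0<\omega\le3\sigma\Delta,\qquad\Delta\le\|s\|\le3\Delta,\qquad\|As\|=\|Ap^\sharp-g^\flat-y^j\|\le2\sigma.$$

*A background function.* Put $\zeta=s/\|s\|$ and $\tilde\sigma=\omega/\|s\|\le3\sigma$. Let $Z$ be the orthogonal projector onto $\zeta^\perp$, and define

$$\tilde A=ZAZ,\qquad f_0(x)=\tfrac12x^T\tilde Ax-\tilde\sigma\zeta^Tx.$$

Then $\tilde A$ is positive semidefinite, $\|\tilde A\|\le M/2$, and $\|\tilde A-A\|\le2\|A\zeta\|\le4\sigma/\Delta$. Also $f_0(x+s)=f_0(x)-\omega$.

*Local corrections.* Call $x_0$ and the end points of all sweeps base points. Around a base point $\bar x$, take the ball of radius $R/4$, where $R$ is the trust region radius there. From $\bar x$ to the next base point, $z^Tx$ increases by at least $3R/4$, and the radii never increase. So the balls are disjoint.

Let $Q_{\bar x}$ be the quadratic with Hessian $A$ and with the planned value and gradient at $\bar x$. First consider the base points up to $X+p^\sharp$. They satisfy $\|\bar x\|\le2R$. The difference $Q_{\bar x}-Q$ is affine, with gradient of norm at most $2\sigma$. Its value at $\bar x$ is at most $C\sigma R$ in modulus, because each sweep predicts at most $2\sigma$ times its radius and the initial radii are geometric. Moreover,

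$$|Q(x)-f_0(x)|\le2\sigma\|x\|^2/\Delta+4\sigma\|x\|.$$

Hence the quadratic $Q_{\bar x}-f_0$ is bounded by $C\sigma R^2/\Delta$ on the ball. Restricting it to lines through $\bar x$ shows that its gradient and Hessian are bounded there by $C\sigma R/\Delta$ and $C\sigma/\Delta$.

Fix a smooth $\chi$ with $\chi(t)=1$ for $t\le1/64$ and $\chi(t)=0$ for $t\ge1/16$. The correction

$$\chi\big(\|x-\bar x\|^2/R^2\big)\,\big(Q_{\bar x}(x)-f_0(x)\big)$$

is bounded by $C\sigma\Delta_0^2/\Delta$. Its second and third derivatives have norms at most $C\sigma/\Delta$ and $C\sigma/\Delta^2$.

Add all these corrections to $f_0$. With $J=\lfloor F/(18\sigma\Delta)\rfloor$, also add the translates by $s,2s,\dots,Js$ of the two corrections at $X$ and $X+p^\sharp$. The interior steps stay where $\chi=1$. So the sum has the planned values and gradients, and Hessian $A$, at all iterates through $J$ cycles.

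*Boundedness below.* Fix a smooth $S\ge0$ with $S=0$ on $(-\infty,0]$ and $S'=1$ on $[1,\infty)$. Put $\xi=3\Delta_0+3J\Delta$. To obtain $f$, add the term

$$\tilde\sigma\Delta\,S\big((\zeta^Tx-\xi)/\Delta\big).$$

This term vanishes on all the balls used and cancels the slope of $f_0$ for $\zeta^Tx\ge\xi+\Delta$. Its second and third derivatives obey the same bounds as those of the corrections.

For large $C_0$, (4.2) now gives A2 and A3. Since $f(x_0)\le\sigma\Delta+3\sigma\Delta_0$, it also gives

$$f(x_0)-\inf f\le C\sigma\Delta_0^2/\Delta+9\sigma\Delta J\le F$$

and $J\ge F/(36\sigma\Delta)$. By induction the method follows the plan. All planned gradients have norm greater than $\varepsilon$, because the interior steps decrease the norm and end at $2\varepsilon$. Q.E.D.

**Theorem 4.3:** There are absolute constants $c,C>0$ with the following property. Let $n\ge3$ and $0<b\le2\varepsilon$. Suppose $\nu_k\|g_k\|<b$ whenever $\|g_k\|=2\varepsilon$, and

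$$\Delta_0\ge C\max\Big\{\frac{\sqrt n\,(\varepsilon^2+nb^2)}{Mb},\ \sqrt{\frac\varepsilon L}\Big\},\qquad F\ge C\Delta_0^2\sqrt{L\varepsilon}. \tag{4.3}$$

Then, for some $f$ and $x_0$ satisfying the standard hypothesis, the method performs at least

$$cF\min\Big\{\frac M{\varepsilon^2+nb^2},\ L^{1/2}n^{3/4}b^{-3/2}\Big\} \tag{4.4}$$

iterations with $n$ products each before (1.1) holds.

**Proof:** In (4.1) take $\gamma_i=b$ for $0<i<j$, and $u_i=4(\gamma_i^2+\gamma_{i+1}^2)/M$. The terms of $A$ with even $i$ add up to $M/4$ times an orthogonal projector, and so do those with odd $i$. Hence $\|A\|\le M/2$. Also

$$\frac b{\sqrt n}\le\sigma\le\frac{\sqrt3\,b}{\sqrt n},\qquad U=\frac{8\,(4\varepsilon^2+(n-2)b^2)}M\ge\frac{\sigma^2}M.$$

Put $\ell=C_0\max\{U/\sigma,\sqrt{\sigma/L}\}$. By (4.3), $\Delta_0\ge\ell$, so we can choose $\Delta=4^{-I}\Delta_0$ in $[\ell,4\ell)$. Since $C_0\sigma/\Delta\le\sqrt{\sigma L}\le\sqrt{2L\varepsilon}$, (4.2) holds.

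By Lemma 4.1, conditions (i)–(iii) hold with $g^\sharp=-y^j$, $g^\flat=-y^0$ and $q=0$. Finally $\sigma\Delta\le4C_0\max\{U,\sigma^{3/2}L^{-1/2}\}$, and Lemma 4.2 gives (4.4). Q.E.D.

When the forcing terms stay away from 0 and 1, each cycle can be made to contain order $\log(1/\varepsilon)$ interior steps at no extra cost in $f$. The proof is in the Appendix.

**Theorem 4.4:** Let $0<\nu_-\le\nu_+<1$. Suppose $\nu_-\le\nu_k\le\nu_+$ whenever $\|g_k\|$ is below some fixed positive level. For small $\varepsilon$ and every $n\ge6$, there are $f$ and $x_0$ satisfying the standard hypothesis with

$$K\ge c\min\{n^{3/4}\varepsilon^{-3/2},\ \varepsilon^{-12/7}\}\log(1/\varepsilon),$$

where $c>0$ is independent of $n$ and $\varepsilon$.

## 5. Applications

Fix $F,M,L$ and the parameters of the method. Let $K(n,\varepsilon)$ be the supremum of $K$ over all $f$ and $x_0$ in $n$ variables that satisfy the standard hypothesis, and over all permitted $\lambda_k$. Let $P(\varepsilon)$ be the corresponding supremum of $P$, taken also over $n$. The worst function may depend on $\varepsilon$.

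The symbols $\gtrsim$ and $\asymp$ refer to small $\varepsilon$, with constants independent of $n$ and $\varepsilon$. An example in $n'\le n$ variables is also an example in $n$ variables.

**Theorem 5.1:** Let the forcing terms be (1.3) and let $n\ge6$. If $\theta=0$, then

$$K(n,\varepsilon)\asymp\min\{n^{3/4}\varepsilon^{-3/2},\ \varepsilon^{-12/7}\}\log(1/\varepsilon).$$

If $\theta>0$, then

$$K(n,\varepsilon)\asymp\min\{\varepsilon^{-2},\ n^{3/4}\varepsilon^{-3(1+\theta)/2},\ \varepsilon^{-12(1+\theta)/7}\}.$$

If $0\le\theta\le1/2$, then $P(\varepsilon)\asymp\varepsilon^{-2(1+\theta)}$.

**Proof:** The upper bounds are Theorem 3.3. The lower bound on $K$ for $\theta=0$ is Theorem 4.4.

For the other lower bounds, first let $0\le\theta\le1/2$. Take $b=2\varepsilon$ if $\theta=0$, and $b=2(2\varepsilon)^{1+\theta}$ otherwise. For small $\varepsilon$ we have $\varepsilon^{3/2}\le b\le2\varepsilon$, and the tolerance at $\|g_k\|=2\varepsilon$ is less than $b$.

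Apply Theorem 4.3 in dimension $n'=\min\{n,\lceil b^{-2/7}\rceil\}$. Condition (4.3) holds for small $\varepsilon$, because

$$\sqrt{n'}\,(\varepsilon^2+n'b^2)/b=O(\varepsilon^2b^{-8/7}+b^{4/7})\to0.$$

From (4.4),

$$K(n,\varepsilon)\gtrsim\min\{\varepsilon^{-2},\ n^{3/4}b^{-3/2},\ b^{-12/7}\}. \tag{5.1}$$

For $\theta>1/2$ the tolerance is smaller still. The example for $\theta=1/2$ then applies and gives the required order $\varepsilon^{-2}$.

For the products, take $n'=\lceil b^{-2/7}+a\varepsilon^2b^{-2}\rceil$ with a constant $0<a\le1$. Since $\varepsilon^3\le b^2$, we have

$$\sqrt{n'}\,(\varepsilon^2+n'b^2)/b\le C\sqrt a+o(1)$$

with $C$ absolute. So (4.3) holds if $a$ is small enough. Multiplying (4.4) by $n'$ gives

$$P(\varepsilon)\gtrsim\min\{n'\varepsilon^{-2},\ b^{-2},\ (n')^{7/4}b^{-3/2}\}\gtrsim b^{-2}. \tag{5.2}$$

Q.E.D.

The next result describes what can be gained from the forcing terms alone.

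**Theorem 5.2:** Let $n\ge6$.

(a) For every rule that selects forcing terms $\nu_k\in[0,1)$, adaptive or not,

$$K(n,\varepsilon)\gtrsim\min\{n^{3/4}\varepsilon^{-3/2},\ \varepsilon^{-12/7}\}\qquad\text{and}\qquad P(\varepsilon)\gtrsim\varepsilon^{-2}.$$

(b) The rule (3.5) attains the first of these orders. A constant forcing term attains the second.

(c) If $\nu_k=\varphi(\|g_k\|)$ for a fixed function $\varphi$ with $\sup\varphi<1$, then $\limsup_{\varepsilon\to0}\varepsilon^{3/2}K(n,\varepsilon)=\infty$. So no such rule attains the first order.

**Proof:** With $b=2\varepsilon$, the hypothesis of Theorem 4.3 on the tolerance holds for all $\nu_k<1$. So (5.1) and (5.2) prove (a). Part (b) follows from Theorems 3.4 and 3.3.

For (c), Theorem 4.4 applies if $\liminf_{t\to0}\varphi(t)>0$. Otherwise fix $0<a<1$ and let $\varepsilon\to0$ through values with $\varphi(2\varepsilon)<a$. Theorem 4.3 in three variables, with $b=2a\varepsilon$, shows that the upper limit is at least $cFL^{1/2}a^{-3/2}$ with $c$ absolute. Now let $a\to0$. Q.E.D.

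We close with the two kinds of Hessian approximation considered in [17], finite differences and least change secant updates.

**Corollary 5.3:** The bounds on $K$ and $P$ in Theorems 3.3 and 3.4 remain valid for symmetric matrices $B_k$ with

$$\|B_k\|\le M\qquad\text{and}\qquad\|B_k-H(x_k)\|\le c\,(L^2\varepsilon^2/M)^{1/3},$$

where $c$ is the constant of Lemma 3.2. Theorem 4.3 and Theorem 5.2(a) remain valid for any secant method that starts from $B_0=H(x_0)$ and keeps $B_k$ whenever $B_k(x_{k+1}-x_k)=g_{k+1}-g_k$.

**Proof:** Since $T\le FM\varepsilon^{-2}$, the error is at most $Lh$, as Lemma 3.1 requires. In the run constructed for Theorem 4.3, $H(x_0)=A$ and $g_{k+1}-g_k=A(x_{k+1}-x_k)$ at every planned step. So the secant method keeps $B_k=A$ and follows the same run. Q.E.D.

The first part covers sufficiently accurate finite differences. For secant updates we have proved lower bounds only.

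## Appendix

We prove Theorem 4.4 by checking the hypotheses of Lemma 4.2. A tiny change in the gradient before a sweep will make the gradient large after it. The method then needs many steepest descent steps, which zigzag as in Akaike [1], to bring it down again. The constants in $O(\cdot)$ and the rates in $o(\cdot)$ do not depend on $n$.

**The matrix.** By passing to fewer variables, we may assume that $n$ is even and $6\le n\le\varepsilon^{-2/7}$. It is enough to obtain order $n^{3/4}\varepsilon^{-3/2}\log(1/\varepsilon)$ iterations.

Fix $0<\beta\le1/8$ with $\sqrt\beta\le\nu_-$ and $\nu_+^2(1+2\beta)<1$. Put $\delta=\varepsilon^{2/7}$, and define the weights

$$(c_0,\dots,c_{j-1})=(1,\ \beta,\ \beta^3,\ \delta,\ 1,\ \beta,\ 1,\ \dots,\ \beta,\ 1).$$

For $i\ge4$ they are 1 at even $i$ and $\beta$ at odd $i$. Let $c_{-1}=c_j=0$ and $a_i=c_{i-1}+c_i$. Then $a_0=a_j=1$, and $a_i\le1+\beta$ for small $\varepsilon$. In (4.1) take

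$$\gamma_i=2\varepsilon/\sqrt{a_i},\qquad u_i=16\varepsilon^2/(Mc_i).$$

This gives $A=\frac M4(I-W)$, where $I$ now denotes the identity. The matrix $W$ is symmetric and tridiagonal, with zero diagonal and $W_{i,i+1}=c_i/\sqrt{a_ia_{i+1}}$. It is similar to a stochastic matrix, so $\|W\|\le1$ and $\|A\|\le M/2$. It exchanges vectors supported on even coordinates with vectors supported on odd coordinates. Furthermore,

$$\min_i\gamma_i>2\nu_+\varepsilon,\qquad z_i=\frac{\sigma\sqrt{a_i}}{2\varepsilon},\qquad\sigma\asymp\frac\varepsilon{\sqrt n}\ge\varepsilon^{8/7},\qquad U=O(\varepsilon^{12/7})=O(\sigma^{3/2}).$$

Let $C_1$ be a large constant, and divide $\Delta_0$ by a power of 4 to get $\Delta\in[C_1\sqrt\sigma,4C_1\sqrt\sigma)$. For small $\varepsilon$, (4.2) holds and $\sigma\Delta\ge20U$.

**Its spectrum.** Setting $\delta=0$ changes $W$ by $O(\delta)$ and turns it into a direct sum $W_0\oplus W_1$. The block $W_0$ has order 4. Its eigenvalues are $\pm1$ and $\pm w$, and its determinant gives

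$$w=\frac\beta{\sqrt{(1+\beta)(1+\beta^2)}}\le\frac18.$$

The singular values of $W_1$ are at least $(1-\beta)/(1+\beta)\ge1/2$, because its unit weights form a perfect matching. So $\|W^{-1}\|\le2/w$ for small $\varepsilon$.

Let $\Pi$ be the spectral projector of $W$ for the interval $(-1/4,1/4)$. Let $E_i=\operatorname{span}\{e_i,\dots,e_j\}$, with $E_{j+1}=\{0\}$. We claim that

$$\|\Pi x\|=O(\delta)\|x\|\qquad\text{for }x\in E_4. \tag{a.1}$$

Let $\mu$ be the norm of $\Pi$ on $E_4$. Write $x=W_1x'$ with $x'\in E_4$ and $\|x'\|\le2\|x\|$. Then $\Pi x=W\Pi x'+O(\delta)\|x\|$, so $\mu\le\mu/2+O(\delta)$. This proves (a.1).

Let $q$ be the largest even integer with $(2/w)^q\le\varepsilon^{-1/8}$, so that $q\asymp\log(1/\varepsilon)$. Define

$$D=W^q\Pi+(I-\Pi),\qquad g^\sharp=-Dy^j,\qquad g^\flat=-W^{-q}y^0.$$

The matrix $D$ is positive definite, $\|D\|\le1$, and $Dz=z$. It is a function of $W^2$, so it commutes with $A$ and preserves the parity of supports.

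**Condition (i).** By (a.1), $\|g^\sharp+y^j\|=O(\delta\varepsilon)=o(\sigma)$. Hence $\varepsilon<\|g^\sharp\|\le2\varepsilon$.

The Krylov spaces of $Dy^j$ are $DE_j\subset\dots\subset DE_0$, and $z^TDy^j=\sigma$. So Lemma 4.1 applies. The residual $r=r^{j-i}$ satisfies

$$r\in DE_i,\qquad Dr\perp E_{i+1},\qquad z^Tr=\sigma. \tag{a.2}$$

For $i=0$ this gives $r^j=D^{-1}y^0$. We show that no residual satisfies the test.

First let $i\ge4$, and write $r=Dx$ with $x\in E_i$. By (a.1), both $r$ and $Dr$ are within $O(\delta)\|x\|$ of $x$. The coordinates of $x$ before $i$ vanish, and so do those of $Dr$ after $i$. Hence $r=x_ie_i+O(\delta)\|r\|$, and

$$\sigma=z^Tr\le\big(z_i+O(\delta)\big)\|r\|.$$

Since $\delta=o(\sigma/\varepsilon)$, we get $\|r\|\ge2\varepsilon/\sqrt{1+2\beta}$.

Next let $i\le3$. By (a.2), $r$ is a multiple of the last vector obtained by orthogonalizing $D^{-1}e_0,\dots,D^{-1}e_i$. These vectors alternate in parity. So $Dr$ is supported on $\{0,2\}$ or on $\{1,3\}$. Both $a_0+a_2$ and $a_1+a_3$ are at most $1+2\beta$, and therefore

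$$\sigma=z^TDr\le\frac{\sigma\sqrt{1+2\beta}}{2\varepsilon}\,\|r\|.$$

In both cases $\|r\|\ge2\varepsilon/\sqrt{1+2\beta}>\nu_+\|g^\sharp\|$.

It remains to bound $U'=(r^0-r^j)^TA^+(r^0-r^j)$. On the range of $I-\Pi$, the vector $r^0-r^j$ agrees with $y^j-y^0$. On the range of $\Pi$, it has norm $O(\varepsilon^{7/8})$, and the eigenvalues of $A$ are at least $3M/16$. Since $\sigma\Delta\gtrsim\varepsilon^{12/7}$,

$$U'\le U+O(\varepsilon^{7/4})\le\sigma\Delta/10.$$

By Lemma 4.1, the step $p^\sharp$ is a sweep, and $g^\sharp+Ap^\sharp=-D^{-1}y^0$.

**Condition (ii).** We have

$$g^\flat-g^\sharp-Ap^\sharp=-(W^{-q}-I)(I-\Pi)y^0.$$

The polynomial $(1-t^2)(t^2-w^2)$ annihilates $W_0$, so

$$\|(I-W^2)(W^2-w^2I)y^0\|=O(\delta\varepsilon).$$

For $1/4\le|t|\le1$ we have $t^2-w^2\ge3/64$ and $|t^{-q}-1|\le q4^q(1-t^2)$. Since $4^q\le\varepsilon^{-1/8}$ and $2/7-1/8>1/7$, it follows that

$$\|g^\flat-g^\sharp-Ap^\sharp\|=O(q4^q\delta\varepsilon)=o(\varepsilon^{8/7})=o(\sigma).$$

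**Condition (iii).** Each vector $g=-W^{-i}y^0$ is supported on one parity, so $g^TWg=0$. The first conjugate gradient iterate is then $-4g/M$, and the gradient there is $Wg$.

Rows 0 and 2 of the system $Wx=e_0$ give $x_3=-\sqrt{a_3}\,c_1/c_2$. Hence $\|W^{-1}e_0\|\ge\beta^{-1/2}$. By the Cauchy–Schwarz inequality, the sequence $\|W^{-i}e_0\|$ is logarithmically convex. Therefore

$$\|W^{-i+1}e_0\|\le\sqrt\beta\,\|W^{-i}e_0\|\le\nu_-\|W^{-i}e_0\|\qquad(i\ge1).$$

So the residual test is satisfied after one inner iteration at each of the gradients $-W^{-q}y^0,\dots,-W^{-1}y^0$.

The norms of these gradients decrease geometrically from $O(\varepsilon^{7/8})$. The $q$ steps thus have total length $O(\varepsilon^{7/8})=o(\Delta)$, so they are interior. Their total reduction is $O(\varepsilon^{7/4})=o(\sigma\Delta)$, and they end at gradient $-y^0$.

Lemma 4.2 now gives

$$K\ge\frac{qF}{36\sigma\Delta}\asymp\sigma^{-3/2}\log(1/\varepsilon)\asymp n^{3/4}\varepsilon^{-3/2}\log(1/\varepsilon).$$

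Q.E.D.
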